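\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Nor}{\mathcal N}

\title{Maximum Likelihood in $r$-Largest Generalized Extreme-Value Models with an Arbitrary Number of Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximum likelihood estimator in the $r$-largest generalized extreme-value ($r$GEV) model with $n$ independent blocks, assuming only that $nr\to\infty$. Location and scale are unrestricted, and the true shape $k_0=-\gamma_0$ may be any number below $1$. For $k_0<1/2$ the estimator is strongly consistent uniformly in $r$. After an explicit reparametrization it is asymptotically normal and efficient at rate $\sqrt{nr}$, the observed information is consistent, and Wilks' theorem holds. In the usual parameters, joint asymptotic normality holds if and only if $r^{-2k_0-1}(\log r)^2=o(n)$. This is automatic exactly when $k_0>-1/2$, so a second threshold appears once $r$ may grow. For $1/2\le k_0<1$ we obtain the joint non-regular limit law. When $k_0>1/2$, additional order statistics improve the shape estimator but leave the endpoint estimator unchanged to first order.
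\end{abstract}

\noindent{\bf Keywords}: Counting process; growing number of order statistics; maximum likelihood; moving support; non-regular estimation; observed information.

\section{Introduction}

The support of the generalized extreme-value (GEV) distribution moves with its parameters, and its likelihood theory has therefore needed special arguments. \citet{Woodroofe1972,Woodroofe1974} and \citet{Smith1985} found how the behavior of a density at an unknown endpoint governs the limit law of the maximum likelihood estimator. For GEV samples, \citet{BS2017} proved consistency for $k_0<1$ and asymptotic normality for $k_0<1/2$ on compact parameter sets, and \citet{ZS2022} studied global optimality. \citet{Dombry2015} and \citet{DF2019} treated maxima of finite blocks. For many upper order statistics of a single sample, see \citet{Hall1982}, \citet{Smith1987} and \citet{DFH2004}, and in the non-regular range also \citet{PengQi2009} and \citet{Zhou2010}.

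The $r$GEV model \citep{Weissman1978,Smith1986,Tawn1988} keeps the $r$ largest values in each of $n$ blocks. It includes block maxima ($r=1$) and the single-sample design ($n=1$). \citet{BH2025} study $r=2$ for time series. The closest work to ours is \citet{PSP2026}. For fixed $r$ and a compact parameter set, they prove strong consistency for $k_0<1$ (their Theorem~3.1) and asymptotic linearity and normality for $k_0<1/2$ (their Theorem~4.4). They leave open growing $r$, the range $1/2\le k_0<1$, and inference based on the observed information or the likelihood ratio.

We treat these three questions together, along every sequence of pairs $(n,r)$ with $N=nr\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For all $k_0<1$, a standardized version of the estimator is within $C\sqrt{\log N/N}$ of the truth, outside an event of polynomially small probability. The constants do not depend on $n$ or $r$ (Theorem~\ref{thm:cons}).
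\item For $k_0<1/2$ it is asymptotically linear and normal at rate $\sqrt N$. The usual likelihood ratio regions and return-level intervals are valid (Theorem~\ref{thm:normal}, Corollary~\ref{cor:return}).
\item The normal approximation for the vector $(\widehat\mu,\widehat\sigma,\widehat k)$ itself extends to growing $r$ if and only if $r^{-2k_0-1}(\log r)^2=o(n)$ (Theorem~\ref{thm:sharp}). The case of fixed $r$ is the theorem of \citet{PSP2026}.
\item For $1/2\le k_0<1$ the shape is still estimated at rate $\sqrt N$. The endpoint is estimated at rate $\sqrt{n\log N}$ if $k_0=1/2$, and at rate $n^{k_0}$, whatever $r$ is, if $k_0>1/2$ (Theorem~\ref{thm:nonreg}).
\end{enumerate}

Since $n$ may stay bounded, we cannot use empirical-process theory over blocks. Instead we pool the observations into one counting process. Its intensities are monotone, and two of them cross at most twice. This gives (i) by a single argument for all shapes. For $k_0<1/2$, the neighborhood in (i) is so small that with high probability no candidate endpoint reaches the data, and a Taylor expansion suffices. For $k_0\ge1/2$, (i) reduces the problem to a monotone equation in one variable.

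Section~\ref{sec:model} introduces the standardized model and Section~\ref{sec:cons} gives consistency. Sections~\ref{sec:reg} and~\ref{sec:nonreg} contain the limit laws, and Section~\ref{sec:blocks} transfers them to blocks of finite length. Section~\ref{sec:disc} discusses the methods and their limits. The longer proofs are collected in the appendix.

\section{Model and counting-process representation}
\label{sec:model}

\subsection{The $r$GEV model with arbitrary $r$}

For $\theta=(\mu,\sigma,k)$ with $\sigma>0$ and $k<1$, put
\[
T_\theta(x)=\{1-k(x-\mu)/\sigma\}^{1/k},\qquad
\lambda_\theta(x)=-T_\theta'(x)=\sigma^{-1}T_\theta(x)^{1-k}
\]
on the support $\{x:k(x-\mu)<\sigma\}$. All formulas are extended to $k=0$ by continuity. For $k\ne0$ the finite endpoint is $\omega=\mu+\sigma/k$. We set both functions to $0$ at and above an upper endpoint, and to $\infty$ at and below a lower one. They are then continuous nonincreasing maps from $\R$ to $[0,\infty]$.

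Let $T_{i1}<T_{i2}<\cdots$, $i\ge1$, be the points of independent unit-rate Poisson processes, and let $X_i^{(j)}=T_{\theta_0}^{-1}(T_{ij})$. The $r$GEV sample is $\{X_i^{(j)}:i\le n,\ j\le r\}$. Its log-likelihood is
\[
L(\theta)=\sum_{i=1}^n\Bigl\{\sum_{j=1}^r\log\lambda_\theta(X_i^{(j)})-T_\theta(X_i^{(r)})\Bigr\},
\]
with $L(\theta)=-\infty$ if an observation is outside the support. Fix any $K>0$ and assume throughout that $-K<k_0<1$. Let $\widehat\theta=\widehat\theta_{n,r}$ be any measurable maximizer of $L$ over
\[
\Theta=\R\times(0,\infty)\times[-K,1),
\]
defined arbitrarily when there is none. Some bounds on $k$ are needed, because $L$ is unbounded for $k>1$ and for $k<1-nr$.

Limits are taken along an arbitrary sequence of pairs $(n,r)$ with $N=nr\to\infty$. We write $\delta_N=\sqrt{\log N/N}$. Constants $C,c>0$ may change from line to line and never depend on $n$ or $r$.

\subsection{Standardization}

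By max-stability, $T_\theta/r=T_{(\mu_r,\sigma_r,k)}$, where $\mu_r=\mu+\sigma(1-r^k)/k$ and $\sigma_r=\sigma r^k$. Rescalings of this kind were used by \citet{WTJ2010} and \citet{ST2017} to reduce parameter correlation in Poisson process models. Let $\mu_{0,r},\sigma_{0,r}$ be the true values, and define a bijection of $\Theta$ by
\[
\eta=(a,s,k)=\Phi_r(\theta)=\Bigl(\frac{\mu_r-\mu_{0,r}}{\sigma_{0,r}},\frac{\sigma_r}{\sigma_{0,r}},k\Bigr).
\]
Put $\eta_0=\Phi_r(\theta_0)=(0,1,k_0)$ and $\widehat\eta=\Phi_r(\widehat\theta)$. The inverse map is given by
\begin{equation}\label{eq:inverse}
\sigma=\sigma_0\,s\,r^{k_0-k},\qquad
\mu=\mu_{0,r}+\sigma_0r^{k_0}\Bigl(a+s\int_0^{\log r}e^{-kv}\,dv\Bigr).
\end{equation}

Let $U_{ij}=T_{ij}/r$ and $x(u)=(1-u^{k_0})/k_0$, so that $(X_i^{(j)}-\mu_{0,r})/\sigma_{0,r}=x(U_{ij})$. When no argument is shown, $T_\eta$ and $\lambda_\eta$ are evaluated at $x(u)$ and regarded as functions of $u>0$. Thus $T_{\eta_0}=u$ and $\lambda_{\eta_0}=u^{1-k_0}=-1/x'(u)$. Define
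\[
P_Nf=\frac1N\sum_{i\le n,\,j\le r}f(U_{ij}),\qquad
Q_nf=\frac1n\sum_{i\le n}f(U_{ir}),\qquad
Y(u)=\frac1n\sum_{i\le n}\ind\{u\le U_{ir}\}.
\]
Then
\begin{equation}\label{eq:ell}
L(\theta)=N\log(r/\sigma_{0,r})+N\ell_N(\eta),\qquad
\ell_N(\eta)=P_N\log\lambda_\eta-Q_nT_\eta .
\end{equation}
The law of $\ell_N$ does not depend on $(\mu_0,\sigma_0)$.

The gradient $g=\nabla_\eta\log\lambda_\eta|_{\eta_0}$ has components
\begin{equation}\label{eq:g}
g_1=(1-k_0)u^{-k_0},\qquad g_2=(g_1-1)/k_0,\qquad g_3=-(1+\log u+g_2)/k_0 .
\end{equation}
They span the same space as $1,\log u,u^{-k_0}$, with $\log^2u$ in place of $u^{-k_0}$ if $k_0=0$. As a function of $\log u$, a nontrivial linear combination is strictly convex, strictly concave, or affine and nonzero. It therefore has at most two zeros.

\subsection{Martingale estimates}

Let $\Pi_i(u)$ count the points $U_{ij}\le u$, $j\ge1$, and put $\widetilde\Pi_i(u)=\Pi_i(u)-ru$. For predictable processes $F_i$ we use the standard identities \citep[Chapter~II]{ABGK1993}
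\begin{equation}\label{eq:iso}
\E\int|F_i|\,d\Pi_i=r\E\int|F_i|\,du,\qquad
\E\Bigl(\sum_i\int F_i\,d\widetilde\Pi_i\Bigr)^2=r\sum_i\E\int F_i^2\,du,
\end{equation}
the second when its right side is finite. Integrals without limits are over $(0,\infty)$. Put
\[
M_Nf=P_Nf-\int fY\,du=\frac1N\sum_{i\le n}\int f(u)\ind\{u\le U_{ir}\}\,d\widetilde\Pi_i(u).
\]
Let $S_r(u)=\E Y(u)=P(U_{1r}\ge u)$, which is a probability density, and let $S_\infty=\ind_{(0,1]}$. By \eqref{eq:iso}, $\E P_Nf=\int fS_r$ and $N\E(M_Nf)^2=\int f^2S_r$. The variable $rU_{1r}$ is Gamma$(r,1)$, so $\E e^{U_{1r}/2}=\{1-1/(2r)\}^{-r}\le2$, and
\begin{equation}\label{eq:S}
S_r(u)\le2e^{-u/2},\qquad 1-S_r(u)\le\frac{(ru)^r}{r!}\le(eu)^r,\qquad 1-S_r(u)\le eu .
\end{equation}
In particular $Q_nu^p=O_p(1)$ for each $p>-1$.

\begin{lemma}\label{lem:mart}
\begin{enumerate}[label=(\roman*)]
\item If $\int|f|e^{-u/2}du<\infty$, then $M_Nf=o_p(1)$ and $\int f(Y-S_r)\,du=o_p(1)$.
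\item If $\int f^2e^{-u/2}du<\infty$ and $r\to r_*\in\mathbb N\cup\{\infty\}$, then $\sqrt NM_Nf\wto\Nor(0,\int f^2S_{r_*})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Truncation at level $b$ gives $\E|M_Nf|\le b/\sqrt N+4\int_{\{|f|>b\}}|f|e^{-u/2}du$, which proves the first claim. By Chebyshev's inequality, $|S_r(u)-S_\infty(u)|\le1/\{r(u-1)^2\}$. Since $Y(u)$ has variance $S_r(1-S_r)/n$,
\[
\E|Y(u)-S_r(u)|\le\min\{4e^{-u/2},\,N^{-1/2}|u-1|^{-1}\}.
\]
Dominated convergence gives the second claim.

(ii) For finite $r_*$, apply the central limit theorem over blocks. If $r\to\infty$, replace $\ind\{u\le U_{ir}\}$ by $\ind\{u\le1\}$. This changes $\sqrt NM_Nf$ by a variable with second moment $\int f^2|S_r-S_\infty|\to0$. The new variable has characteristic function
\[
\exp\Bigl\{N\int_0^1\bigl(e^{itf/\sqrt N}-1-itf/\sqrt N\bigr)du\Bigr\}\to\exp\Bigl\{-\frac{t^2}2\int_0^1f^2du\Bigr\}.\qedhere
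\]
\end{proof}

Every sequence of pairs has a subsequence on which $r$ is constant or tends to infinity. In proofs we may therefore assume $r\to r_*$.

\section{Strong consistency, uniformly in $r$}
\label{sec:cons}

\begin{theorem}[Deviation bound]\label{thm:cons}
For every $q>0$ there is $C=C(k_0,K,q)$ with the following property. For all $n,r$ with $N\ge2$, outside an event of probability at most $CN^{-q}$, the function $L$ attains its maximum on $\Theta$, and
\[
\|\Phi_r(\theta)-\eta_0\|\le C\delta_N\qquad\text{for every $\theta\in\Theta$ with }L(\theta)\ge L(\theta_0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:cons}.

\begin{corollary}[Strong consistency]\label{cor:cons}
Almost surely, for all but finitely many pairs $(n,r)$,
\[
|\widehat k-k_0|\le C\delta_N,\quad
\Bigl|\frac{\widehat\sigma}{\sigma_0}-1\Bigr|\le C(1+\log r)\delta_N,\quad
\frac{|\widehat\mu-\mu_0|}{\sigma_0}\le Cr^{\max(k_0,0)}(1+\log r)^2\delta_N .
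\]
In particular, if $k_0<1/2$, then $\sup_{r\ge1}\|\widehat\theta_{n,r}-\theta_0\|\to0$ almost surely as $n\to\infty$.
\end{corollary}

\begin{proof}
Take $q=2$. Since $\sum_{n,r}(nr)^{-2}<\infty$, the Borel--Cantelli lemma gives $\|\widehat\eta-\eta_0\|\le C\delta_N$ with finitely many exceptions. Now use \eqref{eq:inverse}, $\delta_N\log r\to0$ and $r\le N$.
\end{proof}

For $k_0<1/2$, the estimator is thus strongly consistent under every data-dependent choice of $r$. For fixed $r$ and any $k_0<1$, the maximizers over $\Theta$ eventually coincide with the maximizers over any compact neighborhood of $\theta_0$ in $\Theta$. The results below therefore also apply to the estimator of \citet{PSP2026}.

\section{Root-$nr$ rate and asymptotic normality}
\label{sec:reg}

In this section $k_0<1/2$. Put $J_r=\int gg^TS_r\,du$ for $1\le r\le\infty$. By \eqref{eq:S} and the linear independence of the $g_j$, the eigenvalues of $J_r$ are bounded away from $0$ and $\infty$, uniformly in $r$. Also $J_r\to J_\infty$. If $A_r$ is the Jacobian matrix of $\Phi_r$ at $\theta_0$, the proposition below shows that the Fisher information of one block is
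\begin{equation}\label{eq:info}
I_r(\theta_0)=rA_r^TJ_rA_r .
\end{equation}

\begin{proposition}[Quadratic approximation]\label{prop:quad}
We have $\nabla\ell_N(\eta_0)=M_Ng$. For any fixed $C_0$, let $B_N=\{\eta:\|\eta-\eta_0\|\le C_0\delta_N\}$. With probability tending to one, $\ell_N$ is finite and smooth on $B_N$, and
\[
\sup_{\eta\in B_N}\|\nabla^2\ell_N(\eta)+J_r\|=o_p(1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:reg}.

\begin{theorem}[Asymptotic linearity and normality]\label{thm:normal}
Let $k_0<1/2$ and $nr\to\infty$. With probability tending to one, $L$ has exactly one maximizer on $\Theta$. Moreover,
\[
\sqrt N(\widehat\eta-\eta_0)=J_r^{-1}\sqrt NM_Ng+o_p(1),\qquad
(NJ_r)^{1/2}(\widehat\eta-\eta_0)\wto\Nor_3(0,\Id),
\]
\[
-\nabla^2\ell_N(\widehat\eta)=J_r+o_p(1),\qquad
2\{L(\widehat\theta)-L(\theta_0)\}\wto\chi^2_3 .
\]
\end{theorem}

\begin{proof}
Choose $C_0$ larger than the constant of Theorem~\ref{thm:cons}. With probability tending to one, all maximizers are interior to $B_N$, and $\ell_N$ is strictly concave there by Proposition~\ref{prop:quad}. So the maximizer is unique, and
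\[
0=\nabla\ell_N(\widehat\eta)=M_Ng-\{J_r+o_p(1)\}(\widehat\eta-\eta_0).
\]
A second Taylor expansion gives $2\{L(\widehat\theta)-L(\theta_0)\}=N(M_Ng)^TJ_r^{-1}M_Ng+o_p(1)$. Lemma~\ref{lem:mart}(ii) and the Cram\'er--Wold device complete the proof.
\end{proof}

The limit for $r\to\infty$ is explicit. By \eqref{eq:g}, the Gram matrix on $(0,1)$ of $(g_1-k_0g_2,g_2,g_3)$ is block diagonal, with blocks $1$ and $\{(1-k_0)(1-2k_0)\}^{-1}\bigl(\begin{smallmatrix}1-k_0&-1\\-1&2\end{smallmatrix}\bigr)$. Hence
\[
J_\infty^{-1}=\begin{pmatrix}1&-k_0&0\\-k_0&1+(1-k_0)^2&1-k_0\\0&1-k_0&(1-k_0)^2\end{pmatrix}.
\]
Thus $\sqrt{nr}(\widehat k-k_0)\wto\Nor\{0,(1-k_0)^2\}$ whenever $r\to\infty$, however $n$ behaves. Up to the sign convention, the lower $2\times2$ block is the peaks-over-threshold covariance of \citet{DFH2004}.

\begin{corollary}[Asymptotic efficiency]
If $r\to r_*\le\infty$, the experiments indexed by $\eta_0+t/\sqrt N$, $t\in\R^3$, are locally asymptotically normal with information $J_{r_*}$, and $\widehat\eta$ is best regular.
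\end{corollary}

\begin{proof}
By Proposition~\ref{prop:quad}, the log-likelihood ratio is $t^T\sqrt NM_Ng-\frac12t^TJ_{r_*}t+o_p(1)$. By Le Cam's third lemma, $\sqrt N(\widehat\eta-\eta_0)-t\wto\Nor_3(0,J_{r_*}^{-1})$ under the local parameter $t$. This is the optimal law in the convolution theorem \citep[Chapters~6--8]{vdV1998}.
\end{proof}

We now return to the usual parameters. For heavy tails, the curvature of $\Phi_r$ grows polynomially in $r$, and the delta method can fail. The next theorem, proved in Appendix~\ref{app:reg}, says exactly when.

\begin{theorem}[Sharp growth condition]\label{thm:sharp}
Let $k_0<1/2$ and $nr\to\infty$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Delta_N=r^{-k_0}\log r/\sqrt{nr}\to0$;
\item $\{nI_r(\theta_0)\}^{1/2}(\widehat\theta-\theta_0)=\{nI_r(\theta_0)\}^{-1/2}\nabla L(\theta_0)+o_p(1)$;
\item $\{nI_r(\theta_0)\}^{1/2}(\widehat\theta-\theta_0)\wto\Nor_3(0,\Id)$;
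\item $(\widehat\theta-\theta_0)^T\{-\nabla^2L(\widehat\theta)\}(\widehat\theta-\theta_0)\wto\chi_3^2$.
\end{enumerate}
If $\Delta_N\to\infty$, the statistic in (d) tends to infinity in probability.
\end{theorem}

Condition (a) always holds if $k_0>-1/2$. For $k_0\le-1/2$ it reads $r^{2|k_0|-1}(\log r)^2=o(n)$. When $\Delta_N\to\infty$, the coverage of the Wald ellipsoid tends to zero, while likelihood ratio regions keep their nominal level. Intervals for single parameters and return levels also remain valid, as we now show. Let $y_p=-\log(1-p)$ and $z_p(\theta)=\mu+\sigma(1-y_p^k)/k$. The choice $y_p=1$ gives $z_p=\mu$.

\begin{corollary}[Return levels]\label{cor:return}
Let $k_0<1/2$ and $nr\to\infty$. Let $\psi(\theta)$ be $k$, $\sigma$ or $z_p(\theta)$, where $p$ may vary subject to $|\log y_p|=o(\sqrt N)$. Then
\[
\frac{\psi(\widehat\theta)-\psi(\theta_0)}{[\nabla\psi(\widehat\theta)^T\{-\nabla^2L(\widehat\theta)\}^{-1}\nabla\psi(\widehat\theta)]^{1/2}}\wto\Nor(0,1).
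\]
\end{corollary}

\begin{proof}
The score vanishes at $\widehat\theta$, so the ratio is unchanged when computed in the parameter $\eta$. Up to an affine transformation, $\psi\circ\Phi_r^{-1}$ is $k$, $sr^{-k}$, or $a+s\int_0^{\log(r/y_p)}e^{-kv}dv$. Since $\log r$ and $\log y_p$ are $o(\sqrt N)$, each nonzero component of its gradient changes only by a factor $1+o(1)$ over a ball of radius $O(N^{-1/2})$ about $\eta_0$. The claim follows from the mean value theorem and Theorem~\ref{thm:normal}.
\end{proof}

\section{The non-regular range}
\label{sec:nonreg}

Let $1/2\le k_0<1$. We separate the upper endpoint $\omega$ from two further coordinates,
\[
\xi=(\xi_1,\xi_2)=\Bigl(\frac1k\log\frac{k}{k_0s},\ \frac{k_0}k\Bigr),\qquad \xi_0=(0,1).
\]
Together, $\xi$ and $\omega$ determine $\theta$. Put $h(u)=(1,1+\log u)^T$ and $H_r=\int hh^TS_r\,du$. As for $J_r$, the eigenvalues of $H_r$ are bounded away from $0$ and $\infty$.

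Let $\Gamma_1<\Gamma_2<\cdots$ be the numbers $nT_{ij}=NU_{ij}$, $i\le n$, $j\ge1$, in increasing order. They form a unit-rate Poisson process that does not depend on $r$. For $k_0>1/2$ and $z>-\Gamma_1^{k_0}$ define
\begin{equation}\label{eq:Psi}
\Psi(z)=\lim_{t\to\infty}\Bigl\{\sum_{\Gamma_j\le t}\frac1{\Gamma_j^{k_0}+z}-\frac{t^{1-k_0}}{1-k_0}\Bigr\}
=\Psi(0)-\sum_{j\ge1}\frac{z}{\Gamma_j^{k_0}(\Gamma_j^{k_0}+z)} .
\end{equation}
Almost surely, $\Psi(0)$ exists by martingale convergence and the last series converges, because $2k_0>1$. The function $\Psi$ is continuous and strictly decreasing. It tends to $+\infty$ at the left end of its domain. It tends to $-\infty$ at the right end, because $\sum_j\Gamma_j^{-k_0}=\infty$. Let $Z_n$ be its unique zero. The law of $Z_n$ depends only on $k_0$.

\begin{theorem}[Non-regular limit laws]\label{thm:nonreg}
Let $1/2\le k_0<1$ and $nr\to\infty$.
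\begin{enumerate}[label=(\roman*)]
\item We have $\sqrt N(\widehat\xi-\xi_0)=H_r^{-1}\sqrt NM_Nh+o_p(1)$ and $(NH_r)^{1/2}(\widehat\xi-\xi_0)\wto\Nor_2(0,\Id)$. In particular,
\[
\Bigl\{nr\Bigl(1+\sum_{j>r}j^{-2}\Bigr)\Bigr\}^{1/2}(\widehat k-k_0)\wto\Nor(0,k_0^2).
\]
\item If $k_0=1/2$, then $\sqrt{n\log(nr)}\,(\widehat\omega-\omega_0)/(2\sigma_0)\wto\Nor(0,1)$.
\item If $k_0>1/2$, then $n^{k_0}k_0(\widehat\omega-\omega_0)/\sigma_0=Z_n+o_p(1)$.
\item The normalized estimator in (i) is asymptotically independent of the one in (ii) or (iii).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nonreg}. The variable $Z_n$ is the same for every $r$. Hence for $k_0>1/2$ and $n\to\infty$, the endpoint estimators based on any $r_n$ and on the block maxima alone differ by $o_p(n^{-k_0})$.

The theorem also settles weak consistency. We have $\mu=\omega-\sigma/k$, and $P(Z_n\ne0)>0$ because $\Psi(0)$ is nondegenerate. Together with Corollary~\ref{cor:cons}, this shows that $\widehat\theta$ is consistent whenever $nr\to\infty$ if $k_0\le1/2$. If $k_0>1/2$, it is consistent if and only if $n\to\infty$.

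\section{Blocks of finite length}
\label{sec:blocks}

When the $r$GEV law is only an approximation, $r$ must be small relative to the block length. The following bound is of the type studied by \citet[Chapter~5]{Reiss1989} and \citet{FM1993} for a single sample.

\begin{proposition}\label{prop:blocks}
Let each of $n$ independent blocks consist of $m\ge r$ independent observations with distribution function $F$. Suppose that for some $\theta_*=(\mu_*,\sigma_*,k_0)$, $t_0>0$ and $0<\beta\le1$,
\[
1-F(x)=\int_x^\infty\lambda_{\theta_*}(y)\{1+O(T_{\theta_*}(y)^\beta)\}\,dy\qquad\text{whenever }T_{\theta_*}(x)\le t_0 .
\]
Define $\theta_0$ by $T_{\theta_0}=mT_{\theta_*}$. The joint law of the $r$ largest values of all blocks is within total variation distance $C\sqrt{nr}\,(r/m)^\beta$ of the law of the $r$GEV sample. If this bound tends to zero, all limit laws of Sections~\ref{sec:reg} and~\ref{sec:nonreg} remain valid.
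\end{proposition}

\begin{proof}
We may assume $r\le m/2$. If $X\sim F$, then $T_{\theta_*}(X)$ has hazard rate $\chi(v)=1+O(v^\beta)$ near zero. Decrease $t_0$ so that $1/2\le\chi\le2$ on $(0,t_0]$, and redefine $\chi=1$ beyond $t_0$. Let $P'$ be the law of $m$ times the $r$ smallest of $m$ independent variables with hazard rate $\chi$. Its density at $v_1<\cdots<v_r$ is $\prod_j\pi(v_j)\exp(-\int_0^{v_r}\pi)$, where $v_0=0$ and
\[
\pi(v)=\{1-(j-1)/m\}\chi(v/m)\in[1/4,2]\qquad(v_{j-1}<v\le v_j).
\]
Let $P$ be the law of $(T_{11},\dots,T_{1r})$. By \eqref{eq:iso},
\[
D_{\rm KL}(P\|P')=\E\int_0^{T_{1r}}(\pi-1-\log\pi)\,dv
\le C\E\int_0^{T_{1r}}\{(r/m)^2+(v/m)^{2\beta}\}\,dv\le Cr(r/m)^{2\beta}.
\]
The law $P'$ agrees with that of the transformed observations on $\{v_r\le mt_0\}$. By Pinsker's inequality and \eqref{eq:S}, the distance is at most $C\sqrt N(r/m)^\beta+2ne^{-mt_0/(2r)}$. The last term is at most $CN(r/m)^{2\beta}$, and the distance is at most one, which gives the bound. The proofs of the limit laws involve only the standardized sample, so they allow $(\mu_0,\sigma_0)$ to vary with $m$.
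\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Relation to the fixed-$r$ theory}

\citet{PSP2026} treat a block as one $r$-dimensional observation and verify the conditions of \citet{BS2017}, with constants that depend on $r$. We share with them the Poisson arrival representation. After pooling, however, $r$ enters our estimates only through $S_r$, and the bounds \eqref{eq:S} hold for all $r$ at once.

The proof of Theorem~\ref{thm:cons} uses the familiar combination of square-root likelihood ratios and brackets; see \citet{WS1995} and, for counting processes, \citet{vdG1995}. The crossing property of GEV intensities supplies the brackets without compactness. The form of Theorem~\ref{thm:nonreg}, with a fast endpoint estimator and a regular remainder, is known from \citet{Woodroofe1972,Woodroofe1974} and \citet{Smith1985} for independent observations, and from the single-sample papers cited in the introduction. What is added here is its validity for all $(n,r)$ and its explicit dependence on $r$.

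\subsection{Scope and extensions}

Dependent blocks and shapes $k_0\ge1$ are not covered. For a data-selected $r$ we prove consistency, but no limit law. Proposition~\ref{prop:blocks} assumes a density and negligible bias. It therefore does not contain the bias expansions of \citet{DF2019} for $r=1$ or of \citet{DFH2004} for $n=1$, and an expansion joining these two cases is a natural next step.

\section{Conclusion}

Likelihood theory for the exact $r$GEV model needs only a growing total number of observations. We have found the limit law of the estimator for every $k_0<1$ along every such sequence. The threshold $k_0=1/2$ separates regular from non-regular behavior for all $r$. For $k_0\le-1/2$, joint normality in the usual parameters requires a sharp restriction on the growth of $r$, while likelihood ratio regions and return-level intervals require none.

\appendix
\section*{Appendix}

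\section{Proof of the deviation bound}
\label{app:cons}

\begin{lemma}[Crossings]\label{lem:cross}
If $\eta\ne\eta'$ belong to $\Theta$, then $\lambda_\eta=\lambda_{\eta'}$ at no more than two points of their common support. The sets $\{(u,l)\in(0,\infty)\times[0,\infty):\lambda_\eta(x(u))>l\}$, $\eta\in\Theta$, shatter no set of four points.
\end{lemma}

\begin{proof}
The reciprocal of $\partial_x\log\lambda_\eta(x)$ is the affine function $-(s+ka-kx)/(1-k)$. If there were three points of equality, Rolle's theorem would make the two affine functions equal at two points, hence identical. This gives $k=k'$ and $s+ka=s'+ka'$. The two intensities then have the same support and a constant ratio, which must be one. So $\eta=\eta'$.

Suppose that four points $(u_j,l_j)$ are shattered. Their first coordinates must be distinct, say $u_1<\cdots<u_4$. Let $\eta$ select exactly the first and third, and $\eta'$ exactly the second and fourth. By continuity, $\lambda_\eta=\lambda_{\eta'}$ at three points of $(u_1,u_4)$. The common values are positive and finite, because $\lambda_\eta$ is nondecreasing in $u$, positive at $u_1$ and finite at $u_4$. This contradicts the first part.
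\end{proof}

Write $\varphi_\eta=(\lambda_\eta/\lambda_{\eta_0})^{1/2}$ and $D(\eta)^2=\int_{1/40}^{1/20}(\varphi_\eta-1)^2du$.

\begin{lemma}[Identification]\label{lem:ident}
There are $\varepsilon,C>0$ such that $\eta\in\Theta$ and $D(\eta)\le\varepsilon$ imply $\|\eta-\eta_0\|\le CD(\eta)$.
\end{lemma}

\begin{proof}
As $\eta\to\eta_0$, we have $\varphi_\eta-1=\frac12g^T(\eta-\eta_0)+O(\|\eta-\eta_0\|^2)$ uniformly on $[1/40,1/20]$. The $g_j$ are linearly independent there, so the inequality holds near $\eta_0$. It remains to show that $D(\eta_m)\to0$ implies $\eta_m\to\eta_0$.

Monotone functions that converge in $L^2$ to a continuous function converge at every interior point. Hence $\lambda_{\eta_m}\to\lambda_{\eta_0}$ at three fixed points $u_1<u_2<u_3$ of $(1/40,1/20)$. The map $\eta\mapsto(\log\lambda_\eta(x(u_j)))_{j\le3}$ has a nonsingular derivative at $\eta_0$, by the remark after \eqref{eq:g}. For large $m$, the inverse function theorem gives $\eta_m'\to\eta_0$ with the same image as $\eta_m$. By Lemma~\ref{lem:cross}, $\eta_m=\eta_m'$.
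\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By increasing $C$ we may assume that $N$ is large. Let $I=(N^{-q-1},\,2(q+1)\log N]$. Let $\mathcal E$ be the event that the $N$ observed values $U_{ij}$ lie in $I$, that any two of them differ by at least $N^{-q-3}$, and that $Y(1/20)\ge1/2$.

The pooled points $U_{ij}$, $i\le n$, $j\ge1$, form a Poisson process of rate $N$. So the probability of a point to the left of $I$ is at most $N^{-q}$. The expected number of pairs that are too close, with first point in $I$, is at most $N^2|I|N^{-q-3}$. By \eqref{eq:S}, the probability of an observed point to the right of $I$ is at most $2N^{-q}$, and
\[
P\{Y(1/20)<1/2\}\le2^n(e/20)^{rn/2}\le(e/5)^{N/2}.
\]
Thus $P(\mathcal E^c)\le CN^{-q}$. On $I$, both $\lambda_{\eta_0}$ and $|x'|$ lie between $N^{-C}$ and $N^C$. On $\mathcal E$, the standardized observations are therefore at least $N^{-C}$ apart, and $\ell_N(\eta_0)\ge-C\log N$. Put
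\[
\mathcal L=\{\eta\in\Theta:\ell_N(\eta)\ge\ell_N(\eta_0)\}.
\]

\emph{Step 1: a polynomial bound on the intensities.}
Work on $\mathcal E$, and let $\eta\in\mathcal L$. Let $x_*$ be the smallest standardized observation, $t=T_\eta(x_*)$ and $\tau=s-k(x_*-a)>0$. For $z\ge0$,
\[
\lambda_\eta(x_*+z)=\frac t\tau\,p_k(z/\tau),\qquad p_k(z)=(1-kz)_+^{1/k-1}\le1 .
\]
Since $p_k$ is nonincreasing and $k\ge-K$,
\[
\tfrac z2\,p_k(z)\le\int_{z/2}^\infty p_k=(1-kz/2)_+^{1/k}\le(1+Kz/2)^{-1/K}.
\]
So $p_k(z)\le Cz^{-1-1/K}$. If $\tau\ge1$, use $p_k\le1$ at every observation. If $\tau<1$, use the power bound at the $N-1$ observations other than $x_*$. In the latter case the coefficient of $\log\tau$ in the resulting bound for $\ell_N$ is $-1+(1-1/N)(1+1/K)\ge1/(2K)$. As $Q_nT_\eta\ge t/N$, both cases give
\[
-C\log N\le\ell_N(\eta)\le\log t-t/N-c|\log\tau|+C\log N .
\]
Since $\log t-t/(2N)\le\log(2N)$, it follows that $t/(2N)+c|\log\tau|\le C\log N$. Hence, for a constant $C_1$,
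\begin{equation}\label{eq:apriori}
\lambda_\eta(x(u))\le t/\tau\le\bar\lambda:=N^{C_1}\qquad\text{whenever $\eta\in\mathcal L$ and }Y(u)>0 .
\end{equation}

\emph{Step 2: brackets.}
For $\eta\in\Theta$ let $f_\eta=\min(\lambda_\eta,\bar\lambda)$, a nondecreasing function of $u$. Divide $I$ into $\nu$ equal cells. On each cell, let $\bar f_\eta$ be the value of $f_\eta$ at the right endpoint, rounded up to a multiple of $\bar\lambda/\nu$. Then $\bar f_\eta\ge f_\eta$ on $I$, and $\int_I(\bar f_\eta-f_\eta)\le2|I|\bar\lambda/\nu$.

The function $\bar f_\eta$ is determined by the trace of the set in Lemma~\ref{lem:cross} on a fixed grid of $\nu^2$ points. A class of sets that shatters no four points has at most $(M+1)^3$ traces on $M$ points \citep{Sauer1972}. So there are at most $(\nu^2+1)^3$ different functions $\bar f_\eta$, and they are nonrandom.

Put $\bar\varphi_\eta=(\bar f_\eta/\lambda_{\eta_0})^{1/2}$ on $I$, and $\bar\varphi_\eta=0$ elsewhere. With $\nu=\lceil N^{C_2}\rceil$ and $C_2$ large,
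\[
\int_I\{\bar\varphi_\eta-(f_\eta/\lambda_{\eta_0})^{1/2}\}\le N^C\int_I(\bar f_\eta-f_\eta)^{1/2}\le N^C|I|(2\bar\lambda/\nu)^{1/2}\le1/N .
\]
Define $\Lambda(\varphi)=P_N\log\varphi-\int(\varphi-1)Y\,du$. By \eqref{eq:apriori}, on $\mathcal E$ we have $\Lambda(\varphi_\eta)\le\Lambda(\bar\varphi_\eta)+1/N$ for all $\eta\in\mathcal L$.

\emph{Step 3: an exponential inequality.}
Let $\varphi\ge0$ be bounded and nonrandom, and let $G(u)=\int_0^u\varphi$. The vector $(U_{i1},\dots,U_{ir})$ has density $r^re^{-ru_r}$ on the ordered cone. Integrating out its first $r-1$ coordinates gives
\[
\E e^{N\Lambda(\varphi)}=\Bigl\{\int\frac{r^rG(u)^{r-1}}{(r-1)!}e^{-rG(u)}\varphi(u)\,du\Bigr\}^n\le1 .
\]
By Markov's inequality and a union bound, $\max_\eta\Lambda(\bar\varphi_\eta)\le C\delta_N^2$ outside an event of probability at most $N^{-q}$.

\emph{Step 4: conclusion.}
Since $T_\eta(x)=\int_x^\infty\lambda_\eta(y)\,dy$, a change of variables gives $T_\eta(x(u))\ge\int_0^u\varphi_\eta^2$. Any mass above the true endpoint has been dropped here. Hence $Q_nT_\eta\ge\int\varphi_\eta^2Y$, with equality at $\eta_0$. For $\eta\in\mathcal L$,
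\[
0\le\ell_N(\eta)-\ell_N(\eta_0)\le2P_N\log\varphi_\eta-\int(\varphi_\eta^2-1)Y
=2\Lambda(\varphi_\eta)-\int(\varphi_\eta-1)^2Y .
\]
On $\mathcal E$ we have $Y\ge1/2$ on $(0,1/20]$. Steps 2 and 3 now give $D(\eta)\le C\delta_N$ for all $\eta\in\mathcal L$, and Lemma~\ref{lem:ident} gives $\|\eta-\eta_0\|\le C\delta_N$.

Thus $\mathcal L$ lies in a compact ball inside $\Theta$. On this ball, $\ell_N$ is continuous with values in $[-\infty,\infty)$. Indeed, $\log\lambda_\eta\to-\infty$ when an upper endpoint approaches an observation, and $-T_\eta(x_*)/n$ dominates when a lower endpoint does. So the maximum is attained.
\end{proof}

\section{Proofs for the regular range}
\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
With probability at least $1-1/\log N-2/N$, all observed $U_{ij}$ lie in $I'=[(N\log N)^{-1},4\log N]$. Put $w(u)=1+u^{-k_0}$. Because $k_0<1/2$, for large $N$ we have
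\begin{equation}\label{eq:small}
\delta_N\sup_{I'}w\le N^{-c}.
\end{equation}
We claim that for $\eta\in B_N$ and $u\in I'$, the point $x(u)$ is in the support of $\eta$, and every partial derivative in $\eta$ of order $j\in\{1,2,3\}$ satisfies
\begin{equation}\label{eq:deriv}
|\partial^j\log T_\eta|\le C(1+|\log u|)^4w(u)^j .
\end{equation}

If $k_0\ne0$, write $\log T_\eta=k^{-1}(\log\pi_\eta-\log s)$ with $\pi_\eta=s+ka-kx(u)$. Then $\pi_{\eta_0}=u^{k_0}$, and all derivatives of $\pi_\eta$ are bounded by $C(1+u^{k_0})=C\pi_{\eta_0}w$. By \eqref{eq:small}, $\pi_\eta/\pi_{\eta_0}\in[1/2,2]$, and the claim follows.

If $k_0=0$, put $z=(x(u)-a)/s$. Then $|z|\le C\log N$, so $|kz|\le1/2$. We have $\log T_\eta=z\,f(kz)$, where $f(v)=v^{-1}\log(1-v)$ is smooth on $[-1/2,1/2]$. The functions $z$ and $kz$ and their derivatives are bounded by $C(1+|\log u|)$, and the claim follows again. In both cases, the same computation gives \eqref{eq:deriv} at $\eta=\eta_0$ for all $u>0$.

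By \eqref{eq:small} and \eqref{eq:deriv} with $j=1$, we have $T_\eta\le2u$ on $B_N\times I'$. So the third derivatives of $\log\lambda_\eta$ and of $T_\eta$ are bounded there by $(\log N)^Cw^3$ and $(\log N)^Cuw^3$, respectively. Using \eqref{eq:small} to absorb one factor $w$,
\[
\sup_{B_N}\|\nabla^2\ell_N(\eta)-\nabla^2\ell_N(\eta_0)\|\le N^{-c}(\log N)^C\{P_Nw^2+Q_n(uw^2)\}=o_p(1).
\]
The last step holds because both averages have bounded expectations, by \eqref{eq:S} and $2k_0<1$.

Let $\dot g=\nabla^2\log\lambda_\eta|_{\eta_0}$. We have $\partial_uT_\eta=\lambda_\eta/\lambda_{\eta_0}$. By \eqref{eq:deriv}, the first two derivatives of $T_\eta$ at $\eta_0$ vanish as $u\downarrow0$. Therefore
\[
\nabla T_\eta|_{\eta_0}=\int_0^ug,\qquad \nabla^2T_\eta|_{\eta_0}=\int_0^u(gg^T+\dot g).
\]
Since $Q_n\int_0^uf=\int fY$, we obtain $\nabla\ell_N(\eta_0)=M_Ng$ and
\[
-\nabla^2\ell_N(\eta_0)=\int gg^TY\,du-M_N\dot g=J_r+o_p(1),
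\]
by \eqref{eq:deriv} and Lemma~\ref{lem:mart}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\rho=\log r$, $\kappa=\widehat k-k_0$, $\varsigma=\widehat\sigma/\sigma_0-1$ and $V_N=\sqrt N(\widehat\eta-\eta_0)$. By Theorem~\ref{thm:normal} and \eqref{eq:inverse},
\[
\kappa=O_p(N^{-1/2}),\qquad\varsigma=-\rho\kappa+O_p(N^{-1/2}).
\]
Let $F(t)=\Phi_r\{\theta_0+t(\widehat\theta-\theta_0)\}$ for $0\le t\le1$, and let $b(k)=(1-r^k)/k=-\int_0^\rho e^{kv}dv$. Then $F_3''=0$ and
\begin{align*}
F_1''(t)&=r^{-k_0}\{2\varsigma\kappa\,b'(k_0+t\kappa)+(1+t\varsigma)\kappa^2b''(k_0+t\kappa)\},\\
F_2''(t)&=e^{t\rho\kappa}\{2\rho\varsigma\kappa+(1+t\varsigma)\rho^2\kappa^2\}.
\end{align*}
All estimates below are uniform in $t$. As $\rho\le\log N$, we always have $\sqrt NF_2''=o_p(1)$. For $F_1''$, it suffices by passing to subsequences to consider two cases.

If $k_0\ge0$ or $r$ is bounded, then $\Delta_N\to0$. Also $r^{-k_0}b^{(j)}(k_0+t\kappa)=O_p\{(1+\rho)^{j+1}\}$, so $\sqrt NF_1''=o_p(1)$.

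If $k_0<0$ and $r\to\infty$, then $b'(k_0+t\kappa)=-k_0^{-2}+o_p(1)$ and $b''(k_0+t\kappa)=O_p(1)$. So $\sqrt NF_1''=2\Delta_N\{V_{N,3}^2/k_0^2+o_p(1)\}$.

Taylor's formula at $t=0$ and at $t=1$ now gives
\begin{equation}\label{eq:curv}
\begin{aligned}
\sqrt NF'(0)&=V_N-\Delta_N\{V_{N,3}^2/k_0^2+o_p(1)\}e_1+o_p(1),\\
\sqrt NF'(1)&=V_N+\Delta_N\{V_{N,3}^2/k_0^2+o_p(1)\}e_1+o_p(1),
\end{aligned}
\end{equation}
where $e_1=(1,0,0)^T$ and the terms with $\Delta_N$ are absent in the first case.

By \eqref{eq:info}, $I_r(\theta_0)^{1/2}=\sqrt r\,O_rJ_r^{1/2}A_r$ for an orthogonal matrix $O_r$. Hence
\[
\{nI_r(\theta_0)\}^{1/2}(\widehat\theta-\theta_0)=O_rJ_r^{1/2}\sqrt NF'(0),\qquad
\{nI_r(\theta_0)\}^{-1/2}\nabla L(\theta_0)=O_rJ_r^{-1/2}\sqrt NM_Ng .
\]
Since the score vanishes at $\widehat\theta$, the statistic in (d) equals $NF'(1)^T\{J_r+o_p(1)\}F'(1)$. By \eqref{eq:curv} and Theorem~\ref{thm:normal}, (a) implies (b) and (d). By Lemma~\ref{lem:mart}(ii), (b) implies (c).

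Suppose that (a) fails. Along a subsequence, $\Delta_N\to\Delta\in(0,\infty]$. Then $k_0<0$, $r\to\infty$ and $V_N\wto V\sim\Nor_3(0,J_\infty^{-1})$. If $\Delta=\infty$, then by \eqref{eq:curv} the squared norm of the vector in (c) and the statistic in (d) both tend to infinity in probability. If $\Delta<\infty$, they converge in law to $\|J_\infty^{1/2}(V\mp\Delta k_0^{-2}V_3^2e_1)\|^2$. These limits have mean
\[
3+\Delta^2k_0^{-4}(J_\infty)_{11}\E V_3^4>3,
\]
so they are not $\chi_3^2$. Thus (c) and (d) both fail.
\end{proof}

\section{Proof for the non-regular range}
\label{app:nonreg}

\begin{proof}[Proof of Theorem~\ref{thm:nonreg}]
\emph{Step 1: the likelihood equations.}
Put $y=u^{k_0}$, $\alpha=1/k=\xi_2/k_0$ and $d=k_0(\omega-\omega_0)/\sigma_{0,r}$. The map $\eta\mapsto(\xi,d)$ is a diffeomorphism near $\eta_0$ that does not depend on $(n,r)$. In these coordinates $T_\eta=e^{\xi_1}(y+d)^\alpha$, and
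\[
\ell_N(\xi,d)=\xi_1+\log\xi_2+(\alpha-1)P_N\log(y+d)-e^{\xi_1}Q_n(y+d)^\alpha .
\]
By Theorem~\ref{thm:cons}, $\|\widehat\xi-\xi_0\|+|\widehat d|=O_p(\delta_N)$. With probability tending to one, the maximizer is interior and $y+\widehat d>0$ at all observations, so the likelihood equations hold. The equation for $d$ is
\[
P_N\frac1{y+\widehat d}=R(\widehat\xi,\widehat d),\qquad
R(\xi,d)=\frac{\alpha e^{\xi_1}}{\alpha-1}Q_n(y+d)^{\alpha-1}.
\]
Here $R(\xi_0,0)=Q_nu^{1-k_0}/(1-k_0)=\int u^{-k_0}Y\,du$.

Note that $\alpha_0=1/k_0\in(1,2]$. For $\alpha$ near $\alpha_0$ and all $z>0$,
\begin{equation}\label{eq:poly}
z^{\alpha-1}(1+|\log z|)\le C(1+z^2).
\end{equation}
So $R(\widehat\xi,\widehat d)-R(\xi_0,\widehat d)=O_p(\|\widehat\xi-\xi_0\|)$. Next, $|(1+v)^p-1|\le|v|$ for $v\ge-1$ and $0\le p\le1$. Hence
\[
|R(\xi_0,\widehat d)-R(\xi_0,0)|\le C|\widehat d|\,Q_nu^{1-2k_0}=O_p(|\widehat d|),
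\]
because $1-2k_0>-1$. We conclude that
\begin{equation}\label{eq:deq}
P_N\frac1{y+\widehat d}-\int u^{-k_0}Y\,du=O_p(\|\widehat\xi-\xi_0\|+|\widehat d|).
\end{equation}

In particular $P_N(y+\widehat d)^{-1}=O_p(1)$. Also $P_Ny^{-1}=O_p(1)$, as $k_0<1$. Therefore
\[
|P_N\log(y+\widehat d)-P_N\log y|\le|\widehat d|\,P_N\{y^{-1}+(y+\widehat d)^{-1}\}=O_p(|\widehat d|).
\]
By \eqref{eq:poly}, the $Q_n$ terms of $\nabla_\xi\ell_N$ also change by $O_p(|\widehat d|)$ when $\widehat d$ is replaced by $0$. Thus $\nabla_\xi\ell_N(\widehat\xi,0)=O_p(|\widehat d|)$, where
\[
\ell_N(\xi,0)=\xi_1+\log\xi_2+(\xi_2-k_0)P_N\log u-e^{\xi_1}Q_nu^{\xi_2}.
\]
At $\xi_0$ this function has gradient $M_Nh$. Its negative Hessian there is $\int hh^TY+\operatorname{diag}(0,M_N1)$, which is $H_r+o_p(1)$ by Lemma~\ref{lem:mart}(i). Its third derivatives are $O_p(1)$ uniformly near $\xi_0$. Hence
\begin{equation}\label{eq:xi}
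\widehat\xi-\xi_0=H_r^{-1}M_Nh+o_p(N^{-1/2})+O_p(|\widehat d|).
\end{equation}

Call $\Gamma_j$ \emph{observed} if it comes from one of the first $r$ points of a block. The point $\Gamma_1$ is always observed. For $z>-\Gamma_1^{k_0}$ define the strictly decreasing function
\[
\Psi_N(z)=\sum_{\rm observed}\frac1{\Gamma_j^{k_0}+z}-\int t^{-k_0}Y(t/N)\,dt ,
\]
and put $\widehat z=N^{k_0}\widehat d=n^{k_0}k_0(\widehat\omega-\omega_0)/\sigma_0$. Multiplying \eqref{eq:deq} by $N^{1-k_0}$ and using \eqref{eq:xi} gives
\begin{equation}\label{eq:root}
\Psi_N(\widehat z)=N^{1-k_0}\,O_p(N^{-1/2}+|\widehat d|).
\end{equation}

\emph{Step 2: the case $k_0>1/2$.}
Since $\widehat d=O_p(\delta_N)$, \eqref{eq:root} gives $\Psi_N(\widehat z)=o_p(1)$. We have
\[
\Psi(0)-\Psi_N(0)=\sum_{i\le n}\int(Nu)^{-k_0}\ind\{u>U_{ir}\}\,d\widetilde\Pi_i(u).
\]
By \eqref{eq:iso}, the second moment of this variable and the mean of $W=\sum_{\rm unobserved}\Gamma_j^{-2k_0}$ both equal
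\[
\int t^{-2k_0}\{1-S_r(t/N)\}\,dt\le\int t^{-2k_0}\min(1,et/N)\,dt=O(N^{1-2k_0}).
\]
Fix $B>0$. Since $W=o_p(1)$, with probability tending to one every unobserved point has $\Gamma_j^{k_0}\ge2B$. Then \eqref{eq:Psi} gives
\[
\sup_{|z|\le B,\ z>-\Gamma_1^{k_0}}|\Psi(z)-\Psi_N(z)|\le|\Psi(0)-\Psi_N(0)|+2BW=o_p(1).
\]
For $\epsilon>0$ let $z_+=Z_n+\epsilon$ and $z_-=\max\{Z_n-\epsilon,(Z_n-\Gamma_1^{k_0})/2\}$. Then $\Psi(z_-)>0>\Psi(z_+)$, and the joint law of $z_\pm$ and $\Psi(z_\pm)$ does not depend on $(n,r)$. So $\Psi_N(z_-)>\Psi_N(\widehat z)>\Psi_N(z_+)$ with probability tending to one. By monotonicity, $|\widehat z-Z_n|<\epsilon$ on that event. This proves (iii).

\emph{Step 3: the case $k_0=1/2$.}
Put $\varepsilon=1/\log N$ and
\[
G_N=\sqrt\varepsilon\,\Bigl\{\sum_{1<\Gamma_j\le N\varepsilon}\Gamma_j^{-1/2}-\int_1^{N\varepsilon}t^{-1/2}dt\Bigr\}.
\]
This variable is centered. Its cumulant of order $l\ge2$ is $\varepsilon^{l/2}\int_1^{N\varepsilon}t^{-l/2}dt$, which tends to $1$ for $l=2$ and to $0$ for $l\ge3$. Hence $G_N\wto\Nor(0,1)$.

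The difference $\Psi_N(0)-G_N/\sqrt\varepsilon$ has three parts. The part from $t\le1$ is $O_p(1)$. The compensated sum over unobserved points in $(1,N\varepsilon]$ has variance at most $\int_1^{N\varepsilon}t^{-1}(et/N)\,dt\le e\varepsilon$. The compensated sum over observed points beyond $N\varepsilon$ has variance $\int_\varepsilon^\infty u^{-1}S_r\,du\le\log(1/\varepsilon)+C$. Thus $\sqrt\varepsilon\,\Psi_N(0)=G_N+o_p(1)$.

Similarly, by \eqref{eq:iso} and \eqref{eq:S},
\[
\sum_{\rm observed}\Gamma_j^{-1}=\int_1^\infty t^{-1}Y(t/N)\,dt+O_p(1)=\log N+O_p(1).
\]
The last step holds because $\int_1^Nt^{-1}\{1-Y(t/N)\}dt$ and $\int_N^\infty t^{-1}Y(t/N)dt$ have bounded means. For $z\to0$ we have $(\Gamma_j^{1/2}+z)/\Gamma_j^{1/2}=1+o_p(1)$, uniformly in $j$. So $\Psi_N(z)-\Psi_N(0)=-z\{1+o_p(1)\}\log N$. It follows that, uniformly for $\zeta$ in bounded sets,
\begin{equation}\label{eq:half}
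\sqrt\varepsilon\,\Psi_N(\zeta\sqrt\varepsilon)=G_N-\zeta+o_p(1).
\end{equation}

Let $\widehat\zeta=\widehat z/\sqrt\varepsilon=\sqrt{N\log N}\,\widehat d$. Then \eqref{eq:root} reads
\[
\sqrt\varepsilon\,\Psi_N(\widehat\zeta\sqrt\varepsilon)=O_p(\sqrt\varepsilon+\varepsilon|\widehat\zeta|).
\]
Since $\widehat d=O_p(\delta_N)$, the right side is $O_p(1)$. By monotonicity, comparison with \eqref{eq:half} at $\zeta=\pm B$ for large $B$ shows that $\widehat\zeta=O_p(1)$. The right side is then $o_p(1)$, and \eqref{eq:half} gives $\widehat\zeta=G_N+o_p(1)$. This proves (ii).

\emph{Step 4: the regular coordinates.}
In both cases $\widehat d=o_p(N^{-1/2})$. So \eqref{eq:xi} and Lemma~\ref{lem:mart}(ii) give the first two claims of (i). With $U=U_{1r}$, the entries of $H_r$ are
\[
(H_r)_{11}=\E U=1,\qquad (H_r)_{12}=\E U\log U,\qquad (H_r)_{22}=1+\E U\log^2U .
\]
The size-biased law of $rU$ is Gamma$(r+1,1)$, and the logarithm of such a variable has variance $\sum_{j>r}j^{-2}$. Hence $(H_r^{-1})_{22}=(1+\sum_{j>r}j^{-2})^{-1}$. The claim for $\widehat k=k_0/\widehat\xi_2$ follows by the delta method.

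\emph{Step 5: independence.}
Keep $\varepsilon=1/\log N$. Let $\mathcal F$ be generated by the points $U_{ij}\le\varepsilon$, $i\le n$, $j\ge1$. Then $G_N$ is $\mathcal F$-measurable. The variable $Z_n$ is a fixed measurable functional of the unit-rate process $(\Gamma_j)$, and $N\varepsilon\to\infty$. Martingale convergence, applied to $\arctan Z_n$, shows that $Z_n$ is within $o_p(1)$ of a function of the points $\Gamma_j\le N\varepsilon$. Such a function is $\mathcal F$-measurable.

Let $U_i'\ge U_{ir}$ be the $r$th point of $\Pi_i$ after $\varepsilon$, and put $M'=N^{-1}\sum_{i\le n}\int_{(\varepsilon,U_i']}h\,d\widetilde\Pi_i$. This vector is independent of $\mathcal F$, and by \eqref{eq:iso},
\[
N\E\|M_Nh-M'\|^2\le\int_0^\varepsilon\|h\|^2du+\int_\varepsilon^\infty\|h\|^2\{S_r(u-\varepsilon)-S_r(u)\}\,du .
\]
The function in braces is nonnegative, is at most $Ce^{-u/2}$, and has integral at most $\varepsilon$. By the Cauchy--Schwarz inequality, the right side tends to zero. So the normalized estimators of $\xi$ and $\omega$ are within $o_p(1)$ of independent variables. This proves (iv).
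\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andersen et al.(1993)]{ABGK1993} Andersen PK, Borgan \O, Gill RD, Keiding N (1993) \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[B\"ucher and Haufs(2025)]{BH2025} B\"ucher A, Haufs E (2025) Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.
\bibitem[B\"ucher and Segers(2017)]{BS2017} B\"ucher A, Segers J (2017) On the maximum likelihood estimator for the generalized extreme-value distribution. \emph{Extremes} 20:839--872.
\bibitem[Dombry(2015)]{Dombry2015} Dombry C (2015) Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. \emph{Bernoulli} 21:420--436.
\bibitem[Dombry and Ferreira(2019)]{DF2019} Dombry C, Ferreira A (2019) Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25:1690--1723.
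\bibitem[Drees et al.(2004)]{DFH2004} Drees H, Ferreira A, de Haan L (2004) On maximum likelihood estimation of the extreme value index. \emph{Ann Appl Probab} 14:1179--1201.
\bibitem[Falk and Marohn(1993)]{FM1993} Falk M, Marohn F (1993) Von Mises conditions revisited. \emph{Ann Probab} 21:1310--1328.
\bibitem[Hall(1982)]{Hall1982} Hall P (1982) On estimating the endpoint of a distribution. \emph{Ann Statist} 10:556--568.
\bibitem[Park et al.(2026)]{PSP2026} Park J, Shin Y, Park J-S (2026) Strong consistency and asymptotic normality of the maximum likelihood estimator in $r$-largest generalized extreme-value models. arXiv preprint, October 2026.
\bibitem[Peng and Qi(2009)]{PengQi2009} Peng L, Qi Y (2009) Maximum likelihood estimation of extreme value index for irregular cases. \emph{J Statist Plann Inference} 139:3361--3376.
\bibitem[Reiss(1989)]{Reiss1989} Reiss R-D (1989) \emph{Approximate Distributions of Order Statistics}. Springer.
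\bibitem[Sauer(1972)]{Sauer1972} Sauer N (1972) On the density of families of sets. \emph{J Combin Theory Ser A} 13:145--147.
\bibitem[Sharkey and Tawn(2017)]{ST2017} Sharkey P, Tawn JA (2017) A Poisson process reparameterisation for Bayesian inference for extremes. \emph{Extremes} 20:239--263.
\bibitem[Smith(1985)]{Smith1985} Smith RL (1985) Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72:67--90.
\bibitem[Smith(1986)]{Smith1986} Smith RL (1986) Extreme value theory based on the $r$ largest annual events. \emph{J Hydrol} 86:27--43.
\bibitem[Smith(1987)]{Smith1987} Smith RL (1987) Estimating tails of probability distributions. \emph{Ann Statist} 15:1174--1207.
\bibitem[Tawn(1988)]{Tawn1988} Tawn JA (1988) An extreme-value theory model for dependent observations. \emph{J Hydrol} 101:227--250.
\bibitem[van de Geer(1995)]{vdG1995} van de Geer S (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann Statist} 23:1779--1801.
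\bibitem[van der Vaart(1998)]{vdV1998} van der Vaart AW (1998) \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wadsworth et al.(2010)]{WTJ2010} Wadsworth JL, Tawn JA, Jonathan P (2010) Accounting for choice of measurement scale in extreme value modeling. \emph{Ann Appl Stat} 4:1558--1578.
\bibitem[Weissman(1978)]{Weissman1978} Weissman I (1978) Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J Amer Statist Assoc} 73:812--815.
\bibitem[Wong and Shen(1995)]{WS1995} Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann Statist} 23:339--362.
\bibitem[Woodroofe(1972)]{Woodroofe1972} Woodroofe M (1972) Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann Math Statist} 43:113--122.
\bibitem[Woodroofe(1974)]{Woodroofe1974} Woodroofe M (1974) Maximum likelihood estimation of translation parameter of truncated distribution II. \emph{Ann Statist} 2:474--488.
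\bibitem[Zhang and Shaby(2022)]{ZS2022} Zhang L, Shaby BA (2022) Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. \emph{Biometrika} 109:853--864.
\bibitem[Zhou(2010)]{Zhou2010} Zhou C (2010) The extent of the maximum likelihood estimator for the extreme value index. \emph{J Multivariate Anal} 101:971--983.
\end{thebibliography}

\end{document}
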